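# Trace-Norm Models of Access Data: The Exact Order of Uniform Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Gutflaish, Kontorovich, Sabato, Biller and Sofer bounded the gap between the empirical and the true loss of a probability matrix with bounded trace norm, fitted to $T$ binary access matrices. Their bound does not depend on the distribution of the data. We determine this gap up to universal constants, for every distribution with independent entries, every sample size, every trace-norm budget and every moment. The upper bound holds for all Lipschitz losses, and the squared loss attains it on every instance. The gain over the earlier bound can be polynomial in the dimension, and it cannot be recovered by inserting the exact spectral norm of the noise into the earlier proof. The main tool is a randomized procedure that confines the large singular values of a random matrix to rare clusters of rows and columns.

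## 1 Introduction

Picture a database in which one backup account touches every table, several teams work on their own tables, and most other user–table pairs never occur. An engineer fits a low-rank model to the logs and asks how far the training loss can be trusted. A worst-case guarantee answers as if every pair were a fair coin. Even a guarantee based on the spectral norm of the noise is governed by the one backup account. We give a guarantee of the correct order whatever the access probabilities are.

**Problem description.** Let $S=(B_1,\dots,B_T)$ be random matrices in $\{0,1\}^{n\times m}$, with $m\ge n$, whose $nmT$ entries are independent. They need not be identically distributed. Let $\ell:[0,1]^2\to\mathbb R_+$ be $L$-Lipschitz in each argument, and put

$$
\ell(\pi,S)=\frac1{nmT}\sum_{t,i,j}\ell(\pi_{ij},B_t(i,j)),\qquad
\Pi_\gamma=\{\pi\in[0,1]^{n\times m}:\|\pi\|_{\rm tr}\le\gamma\}.
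$$

We study the uniform deviation

$$
\Delta_\ell=\sup_{\pi\in\Pi_\gamma}|\ell(\pi,S)-\mathbb E\,\ell(\pi,S)|.
$$

For i.i.d. matrices, the main theorem of Gutflaish et al. (2019) states that with probability at least $1-\delta$,

$$
\Delta_\ell\le\frac L{nmT}\Big(C\gamma\sqrt{mT}+\sqrt{nmT\ln(2/\delta)/2}\Big).\tag{1}
$$

Theorem 1 below replaces (1) by matching upper and lower bounds for each distribution. Throughout, $c,C>0$ are universal constants that may vary between occurrences, and $\asymp$ means equality up to such constants.

## 2 Related Work

Bound (1) extends a result of Hsieh, Natarajan and Dhillon (2015). Its proof bounds the correlation of a model with the noise by $\gamma$ times the spectral norm of the noise, and then applies Latała (2005).

Much more is now known about that norm. Bandeira and van Handel (2016) gave variance-sensitive bounds, and Latała, van Handel and Youssef (2018) settled the Gaussian case. A two-sided formula conjectured by Latała and Świątkowski (2022) was proved for Rademacher matrices by Fang (2026), and for entries with regular moment growth by Meller (2026). The spectral norm is the endpoint $\gamma=1$ of our problem. Our subject is $\gamma>1$, where the constraint $\pi_{ij}\le1$ is active.

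Shamir and Shalev-Shwartz (2014) exploited boundedness in matrix completion. They bounded frequently sampled entries one at a time and the others spectrally. Foygel et al. (2011) treated bounded losses for the weighted trace norm. These works give worst-case rates over sampling distributions. Our quantity $\Psi$ builds on their idea of splitting the entries, but Section 5 shows that no fixed split, even with the exact spectral norm, gives the right order in general. Distribution-dependent rates for Bernoulli means in the maximum norm were studied by Cohen and Kontorovich (2023).

Feige and Ofek (2005), Le, Levina and Vershynin (2017), and Rebrova and Vershynin (2018) reduce the norm of a random matrix by altering a small part of it. They assume identical distributions or work with the largest edge probability. We need arbitrary variance profiles, together with the correct cost of the alteration.

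Our procedure is a barrier method in the sense of Batson, Spielman and Srivastava (2012), and is closest to the online version of Cohen, Musco and Pachocki (2016). Jadbabaie, Saberi and Sra (2026) construct graph signings by inserting vertices while preserving positive definiteness. Breaking a rare bad set into small clusters is the shattering idea of Beck (1991). Nets on small vertex sets also appear in the proofs of Fang and Meller, and our levels in Appendix A.3 adapt the removal sets of Latała and Świątkowski.

## 3 Our approach

Let $X=\sum_t(B_t-\mathbb EB_t)$, $v_{ij}=\operatorname{Var}X_{ij}$, $V=\sum v_{ij}$ and $\Sigma(X)=\sum X_{ij}$. A *line* is a row or a column. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_1$ for the sum of the absolute values of the entries.

Two quantities describe how much a model can overfit. The first measures typical fluctuations. Let $\mu(v)=\min(v,\sqrt v)$. For a set $F$ of entries, let $\sigma(F)^2$ be the largest total variance left in a line after $F$ is discarded. Define

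$$
\Psi=\min_F\Big\{\sum_{ij\in F}\mu(v_{ij})+\gamma\,\sigma(F)\Big\}.
$$

The second measures rare fluctuations. A *pooling* of the columns is a deterministic family of nonnegative unit vectors $w_k$ with disjoint supports. Its *pooled lines* are the independent vectors $Xw_k$. Poolings of the rows are defined through $X^{\mathsf T}$. Taking the supremum over both kinds, define

$$
\Theta=\sup_{\text{poolings}}\mathbb E\big[\text{total length of the }\lfloor\gamma\rfloor\text{ longest pooled lines}\big].
$$

If there are fewer than $\lfloor\gamma\rfloor$ pooled lines, all of them are counted.

**Theorem 1.** *For all $\gamma\ge1$ and $q\ge1$,*

$$
\|\Delta_\ell\|_{L_q}\le\frac{CL}{nmT}\big(\Psi+\Theta+\|\Sigma(X)\|_{L_q}\big).
$$

*For the squared loss $\ell(x,y)=(x-y)^2$,*

$$
\|\Delta_\ell\|_{L_q}\ge\frac{c}{nmT}\big(\Psi+\Theta+\|\Sigma(X)\|_{L_q}\big).
$$

For $\gamma<1$ we have $\Pi_\gamma=\gamma\Pi_1$, and the same proof applies with $\Psi+\Theta$ replaced by $\gamma$ times its value at $\gamma=1$.

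The term $\Theta$ can often be removed or made explicit.

**Proposition 2.**

1. *If $\gamma\ge n$, then $\Theta\le2\Psi$.*
2. *Let $1\le\gamma\le n$. Record the largest variance in each line, and sort these numbers as $v_{(1)}\ge\dots\ge v_{(n+m)}$. Put*
$$
g=\max_{\gamma\le k\le n+m}\sqrt{v_{(k)}\ln(ek/\gamma)},\qquad h=\ln(e(n+m)/\gamma).
$$
*Then $\Psi+\Theta+\gamma h\asymp\Psi+\gamma g+\gamma h$.*

Part 1 covers the usual budget $\gamma=\sqrt{rnm}$ for models of rank $r$. In that range, Markov's and Bernstein's inequalities give, with probability at least $1-\delta$,

$$
\Delta_\ell\le\frac{CL}{nmT}\Big(\Psi+\sqrt{V\ln(e/\delta)}+\ln(e/\delta)\Big).
$$

Bound (1) follows up to constants for every $\gamma$, since $\Psi\le\gamma\sqrt{mT}$, $g+h\le C\sqrt{mT}$ and $\|\Sigma(X)\|_{L_q}\le C\sqrt{qnmT}$.

The upper bound rests on a statement about random matrices. A *sign sum* is a finite sum of independent symmetric $\{-1,0,1\}$-valued variables. A *sign-sum matrix* has independent sign sums as entries. An example is $X-X'$, where $X'$ is an independent copy of $X$. For such a matrix $Y$, put

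$$
N(\lambda)=\sup_{\text{poolings}}\mathbb E\,\#\{\text{pooled lines of }Y\text{ of length}\ge\lambda\},\qquad
d_\lambda(Y)=\min_{\|M\|\le\lambda}\|Y-M\|_1 .
$$

**Theorem 3.** *Let $\lambda\ge1$, and let $Y$ be a sign-sum matrix in which every line has total variance at most $\lambda^2$. Then*

$$
\mathbb E\,d_{C\lambda}(Y)\le C\lambda\,(1+N(\lambda)).
$$

We apply it through the inequality $|\langle\pi,Y\rangle|\le C\lambda\gamma+d_{C\lambda}(Y)$ for $\pi\in\Pi_\gamma$. All proofs are in the appendix.

## 4 The Algorithm

The following procedure is used only in the analysis. It assembles a symmetric random matrix from pieces, setting aside those that would make its largest eigenvalue too big.

A *star* $s$ consists of:

- a center $i_s$, and a set of leaves $J_s$ not containing $i_s$;
- an exponent $p_s\ge1$, and a nonzero diagonal matrix $D_s\succeq0$ supported on $J_s$;
- a symmetric random vector $x_s$ supported on $J_s$, with $\mathbb Ee^{\langle z,x_s\rangle}\le e^{z^{\mathsf T}D_sz/2}$ for all $z$.

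There are finitely many stars, and the $x_s$ are independent. Put

$$
W_s=\mathbf e_{i_s}x_s^{\mathsf T}+x_s\mathbf e_{i_s}^{\mathsf T},\qquad \alpha_s=\operatorname{tr}D_s+p_s\|D_s\|,
$$

and assume

$$
\sum_s\big(\alpha_s\mathbf e_{i_s}\mathbf e_{i_s}^{\mathsf T}+D_s\big)\preceq\lambda^2I.\tag{2}
$$

Set $K=2e^9$, $\kappa=768K$ and $\varepsilon=1/(512\kappa^2)$. Before running the procedure, rescale the stars so that $\lambda^2=\varepsilon$, and let $R_s=32\kappa(\alpha_s\mathbf e_{i_s}\mathbf e_{i_s}^{\mathsf T}+D_s)$. Let $\nu_s$ be the law of a unit vector that equals $\mathbf e_{i_s}$ with probability $1/2$, and otherwise equals $D_s^{1/2}\mathbf g/|D_s^{1/2}\mathbf g|$ for a standard Gaussian vector $\mathbf g$.

> **Algorithm 1** $\mathtt{Screen}(\eta)$, for $\eta\in\{0,1\}$
>
> Order the stars so that $p_1\ge p_2\ge\cdots$, and set $Q_0=I$. For each $s$ in turn:
>
> 1. Put $G=Q_{s-1}^{-1}$, $A_s=\{y:y^{\mathsf T}Gy\ge K\}$ and $\beta_s=\operatorname{tr}(D_sG)+p_s\|D_s^{1/2}GD_s^{1/2}\|$.
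> 2. If $\nu_s(A_s)\ge e^{-5p_s}$, *block* $s$: draw $y_s\sim\nu_s(\cdot\mid A_s)$ and set $Q_s=Q_{s-1}+\eta y_sy_s^{\mathsf T}$.
> 3. Otherwise reveal $x_s$. If $x_s^{\mathsf T}Gx_s>16\beta_s$, *reject* $s$ and set $Q_s=Q_{s-1}+R_s$.
> 4. Otherwise *accept* $s$ and set $Q_s=Q_{s-1}+R_s-W_s$.
>
> Return the set $\mathcal B$ of *bad* stars, that is, those blocked or rejected.

**Lemma 4.** *The procedure is well defined, and in the original scale it has the following properties.*

*(a) If $\eta=0$, then $\mathbb P(s\in\mathcal B)\le e^{-p_s}$ for every $s$, and $\sum_{s\notin\mathcal B}W_s\preceq C\lambda I$.*

*(b) If $\eta=1$, then $\mathbb P(\mathcal S\subseteq\mathcal B)\le\exp(-\sum_{s\in\mathcal S}p_s)$ for every set $\mathcal S$ of stars. Moreover, $z^{\mathsf T}(\sum_sW_s)z\le C\lambda|z|^2$ whenever $z$ vanishes on the centers and leaves of all bad stars.*

The product bound in (b) holds even for overlapping stars. It comes from the rank-one update in step 2, which limits how many stars a single bad direction can block.

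## 5 Examples

In each example $m=n$, and the $B_t$ are i.i.d. with mean $\bar\pi$. We omit the common factor $L/(nmT)$.

**Example I: A backup account.** Let $n$ be a perfect square and $\gamma=n$. Let $\bar\pi=1/2$ on the first row and on $\sqrt n$ diagonal blocks of side $\sqrt n$, and let $\bar\pi=0$ elsewhere. Discarding the first row gives $\Psi+\Theta\le Cn^{5/4}\sqrt T$. In contrast, bound (1), the spectral bound $\gamma\mathbb E\|X\|$ and the entrywise bound $\mathbb E\|X\|_1$ are all at least $cn^{3/2}\sqrt T$. Thresholding the variances does not help, since all nonzero variances are equal.

**Example II: No fixed split suffices.** Let $T=1$, $\gamma=n$ and $\bar\pi\equiv d/n$, where $d=\sqrt{\ln n/\ln\ln n}$. Then $\Psi+\Theta\le Cn\sqrt d$. However, for large $n$, every deterministic set $F$ satisfies

$$
\mathbb E\|X1_F\|_1+\gamma\,\mathbb E\|X1_{F^c}\|\ge cnd.
$$

This is immediate if $|F|\ge n^2/2$. Otherwise at least $n/3$ rows retain at least $n/4$ entries each. With high probability one of these rows contains $c\ln n/\ln\ln n$ ones, so $\|X1_{F^c}\|\ge cd$.

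**Example III: Pooling is necessary.** We adapt an example of Seginer (2000). Let $T=\gamma=1$, and let $\bar\pi=1/2$ on $2^{d^2}$ diagonal blocks of side $d$ and $\bar\pi=0$ elsewhere. Then $\Psi$ and the length of every line of $X$ are at most $\sqrt d/2$. With constant probability some block consists only of ones, so pooling the columns of each block gives $\Theta\ge cd$.

## 6 Conclusions

For the squared loss, the uniform deviation over $\Pi_\gamma$ is now determined up to universal constants on every instance with independent entries. Consequently no bound valid for all Lipschitz losses can improve on Theorem 1 by more than a constant factor. Proposition 5 in the appendix also determines the empirical Rademacher complexity of $\Pi_\gamma$ for any multiset of sampled entries.

The constants are large and have not been optimized. For $\gamma<n$, the closed form in Proposition 2 leaves an additive uncertainty of order $\gamma h$, although Theorem 1 itself has none. Dependent entries and the unclipped log-likelihood are not covered.

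## References

- Bandeira, A., and van Handel, R. 2016. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* 44.
- Batson, J.; Spielman, D.; and Srivastava, N. 2012. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41.
- Beck, J. 1991. An algorithmic approach to the Lovász local lemma I. *Random Struct. Algorithms* 2.
- Cohen, D., and Kontorovich, A. 2023. Local Glivenko–Cantelli. *COLT*.
- Cohen, M.; Musco, C.; and Pachocki, J. 2016. Online row sampling. arXiv:1604.05448.
- Fang, Y. 2026. Dimension-free spectral norm bound for weighted Rademacher matrices. Preprint, Hexagon 2611.01405, as described in Meller (2026).
- Feige, U., and Ofek, E. 2005. Spectral techniques applied to sparse random graphs. *Random Struct. Algorithms* 27.
- Foygel, R.; Salakhutdinov, R.; Shamir, O.; and Srebro, N. 2011. Learning with the weighted trace-norm under arbitrary sampling distributions. arXiv:1106.4251.
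- Gutflaish, E.; Kontorovich, A.; Sabato, S.; Biller, O.; and Sofer, O. 2019. Temporal anomaly detection: calibrating the surprise. *AAAI*. arXiv:1705.10085.
- Hsieh, C.-J.; Natarajan, N.; and Dhillon, I. 2015. PU learning for matrix completion. *ICML*.
- Hsu, D.; Kakade, S.; and Zhang, T. 2012. A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* 17.
- Jadbabaie, A.; Saberi, A.; and Sra, S. 2026. Kadison–Singer partitions and Bilu–Linial graph signings in polynomial time. arXiv:2609.23855.
- Latała, R. 2005. Some estimates of norms of random matrices. *Proc. AMS* 133.
- Latała, R., and Świątkowski, W. 2022. Norms of randomized circulant matrices. *Electron. J. Probab.* 27.
- Latała, R.; van Handel, R.; and Youssef, P. 2018. The dimension-free structure of nonhomogeneous random matrices. *Invent. Math.* 214.
- Le, C.; Levina, E.; and Vershynin, R. 2017. Concentration and regularization of random graphs. *Random Struct. Algorithms* 51.
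- Ledoux, M., and Talagrand, M. 1991. *Probability in Banach Spaces*. Springer.
- Meller, R. 2026. Two-sided estimates for the spectral norm of matrices with independent entries. arXiv:2612.28522.
- Rebrova, E., and Vershynin, R. 2018. Norms of random matrices: local and global problems. *Adv. Math.* 324.
- Seginer, Y. 2000. The expected norm of random matrices. *Combin. Probab. Comput.* 9.
- Shamir, O., and Shalev-Shwartz, S. 2014. Matrix completion with the trace norm: learning, bounding, and transducing. *JMLR* 15.
- Talagrand, M. 1996. New concentration inequalities in product spaces. *Invent. Math.* 126.

## A Appendix: Convergence analysis

### A.1 Standard tools

A sign sum $\xi$ of variance $v$ is integer-valued and satisfies $\mathbb E\xi^4\le3v^2+v$. By Hölder's inequality,

$$
\tfrac12\mu(v)\le\mathbb E|\xi|\le\mu(v),\qquad \frac v{3v+1}\le\mathbb P(\xi\ne0)\le\min(v,1).\tag{3}
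$$

Bernstein's inequality gives

$$
\mathbb P(|\xi|\ge t)\le2\exp\big(-t^2/(2v+2t/3)\big).\tag{4}
$$

Conversely,

$$
\mathbb P(\xi\ge t)\ge c\,e^{-Ct^2/v}\qquad(v\ge1,\ 0\le t\le v/2).\tag{5}
$$

Indeed, by the Paley–Zygmund inequality, at least $v/2$ terms are nonzero with probability at least $1/8$. A sum of $k\ge t$ random signs is at least $t$ with probability at least $ce^{-Ct^2/k}$.

Let $\Xi$ be a sum of independent centered vectors of norm at most $b$ in a finite-dimensional normed space. If the vectors are symmetric, then $\psi(t)=4\mathbb P(\|\Xi\|\ge t)$ obeys the Kahane–Hoffmann-Jørgensen inequality

$$
\psi(s+t+b)\le\psi(s)\psi(t)\qquad(s,t>0).\tag{6}
$$

To see this, stop at the first partial sum of norm at least $s$ and apply Lévy's inequality twice.

If every functional in the dual unit ball has variance at most $\sigma_*^2$ on $\Xi$, then, without any symmetry assumption, the moment form of the inequality of Talagrand (1996) gives

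$$
\big\|\|\Xi\|\big\|_{L_q}\le C\big(\mathbb E\|\Xi\|+\sigma_*\sqrt q+bq\big)\qquad(q\ge1).\tag{7}
$$

Finally, suppose that $Y'$ arises from a sign-sum matrix $Y$ by zeroing entries, according to a rule that sees only absolute values. Then $2Y'-Y$ has the law of $Y$, so

$$
\mathbb P(|Y'w|\ge t)\le2\,\mathbb P(|Yw|\ge t).\tag{8}
$$

### A.2 Proof of Lemma 4

We work in the scale $\lambda^2=\varepsilon$, so that $\alpha_s\le\varepsilon$. When discussing a single step we drop the index $s$.

For $H\succeq0$ with $\|D^{1/2}HD^{1/2}\|\le1/4$, Gaussian linearization, as in Hsu, Kakade and Zhang (2012), gives

$$
\mathbb Ee^{x^{\mathsf T}Hx}=\mathbb Ee^{\sqrt2\langle H^{1/2}\mathbf g,x\rangle}\le\det(I-2D^{1/2}HD^{1/2})^{-1/2}\le e^{2\operatorname{tr}DH}.\tag{9}
$$

Rescaling and Markov's inequality then give, for any $H\succ0$,

$$
\mathbb P\Big(x^{\mathsf T}Hx>16\big(\operatorname{tr}DH+p\|D^{1/2}HD^{1/2}\|\big)\Big)\le e^{-4p}.\tag{10}
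$$

In particular, a rejection has conditional probability at most $e^{-4p}$.

**Step 1: bounds at an unblocked step.** Let $M=D^{1/2}GD^{1/2}$. By Paley–Zygmund, $\mathbb P(\mathbf g^{\mathsf T}M\mathbf g\ge\frac12\operatorname{tr}M)\ge1/12$. Also $\mathbb P(\mathbf g^{\mathsf T}M\mathbf g\ge p\|M\|)\ge\mathbb P(\mathbf g_1^2\ge p)\ge e^{-2p}$. Hence

$$
\mathbb P(\mathbf g^{\mathsf T}M\mathbf g\ge\beta/3)\ge e^{-3p}.
$$

Applying (10) to $D^{1/2}\mathbf g$ with $H=I$ gives $\mathbb P(|D^{1/2}\mathbf g|^2>16\alpha)\le e^{-4p}$. So $\beta\ge48K\alpha$ would imply $\nu(A)\ge\frac12(e^{-3p}-e^{-4p})\ge e^{-5p}$. Similarly, $G_{ii}\ge K$ would imply $\nu(A)\ge1/2$. Neither can happen at an unblocked step.

Let $\tilde x=x1\{x^{\mathsf T}Gx\le16\beta\}$, and let $\tilde W$ be $W$ with $\tilde x$ in place of $x$. At an unblocked step we have $Q_s=Q_{s-1}+R-\tilde W$ and

$$
G_{ii}\le\kappa,\qquad\beta\le\kappa\alpha,\qquad\tilde x^{\mathsf T}G\tilde x\le\kappa\alpha.\tag{11}
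$$

It follows that $\|G^{1/2}RG^{1/2}\|\le64\kappa^2\varepsilon=1/8$ and $\|G^{1/2}\tilde WG^{1/2}\|\le2\kappa\sqrt\varepsilon\le1/8$. By induction every $Q_s$ is positive definite. Since $\sum R_s\preceq I$, positivity of the last one yields

$$
\sum_{s\notin\mathcal B}W_s\preceq2I+\eta\sum_{s\text{ blocked}}y_sy_s^{\mathsf T}.
$$

Both $y_s$ and $W_s$ are supported on $\{i_s\}\cup J_s$. This proves the matrix inequalities in (a) and (b).

**Step 2: a family of supermartingales.** Write $G_s=Q_s^{-1}$. For fixed matrices $Z_l$, consider

$$
f(G)=\sum_la_l\ln\det(I+Z_l^{\mathsf T}GZ_l),\qquad a_l\ge0,\quad\sum_la_l\le p_s.
$$

This function is concave and increasing in $G$. We claim that

$$
\mathbb E\big[e^{f(G_s)}\mid\text{steps before }s\big]\le e^{f(G_{s-1})}.\tag{12}
$$

At a blocked step this follows from $G_s\preceq G_{s-1}$. At an unblocked step, use $(I-E)^{-1}\preceq I+E+2E^2$ for symmetric $E$ with $\|E\|\le1/2$, together with $(E_1-E_2)^2\preceq2E_1^2+2E_2^2$. With $G=G_{s-1}$, these give

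$$
G_s-G\preceq G\big(\tilde W-R+4\tilde WG\tilde W+4RGR\big)G.
$$

By Step 1, $4RGR\preceq R/2$ and $\tilde WG\tilde W\preceq2\kappa(\alpha\mathbf e_i\mathbf e_i^{\mathsf T}+\tilde x\tilde x^{\mathsf T})$. Put

$$
H=G\,\nabla f(G)\,G=\sum_la_l\,GZ_l(I+Z_l^{\mathsf T}GZ_l)^{-1}Z_l^{\mathsf T}G.
$$

Then $0\preceq H\preceq pG$, so $\|D^{1/2}HD^{1/2}\|\le\beta\le\kappa\alpha$. By concavity,

$$
f(G_s)-f(G)\le2\langle H\mathbf e_i,\tilde x\rangle+8\kappa\,\tilde x^{\mathsf T}H\tilde x-8\kappa\alpha H_{ii}-16\kappa\operatorname{tr}DH.
$$

Since $x$ and the truncation event are symmetric, replacing $\tilde x$ by $x$ cannot decrease the expectation of a convex function. By Cauchy–Schwarz, and (9) applied to $16\kappa H$,

$$
\mathbb E\exp\big(2\langle H\mathbf e_i,\tilde x\rangle+8\kappa\,\tilde x^{\mathsf T}H\tilde x\big)\le\exp\big(4\,\mathbf e_i^{\mathsf T}HDH\mathbf e_i+16\kappa\operatorname{tr}DH\big).
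$$

Finally, $\mathbf e_i^{\mathsf T}HDH\mathbf e_i\le\|H^{1/2}DH^{1/2}\|H_{ii}\le\kappa\alpha H_{ii}$. This proves (12).

**Step 3: the probability of being bad.** Let $\eta=1$, and write $p(\mathcal S)=\sum_{s\in\mathcal S}p_s$. Fix a partition $\mathcal S=\mathcal S_1\cup\mathcal S_2$ with $\mathcal S_1=\{s_1<\dots<s_r\}$. Let $\mathcal E$ be the event that all of $\mathcal S_1$ is blocked and all of $\mathcal S_2$ is rejected.

For unit vectors $z=(z_1,\dots,z_r)$, let $\mathbb P_z$ be the law of the procedure that uses $y_{s_j}=z_j$ whenever $s_j$ is blocked. Let $\mathcal E_z$ be $\mathcal E$ with the added requirements $z_j\in A_{s_j}$. At a blocked step, the density of $y_s$ with respect to $\nu_s$ is at most $e^{5p_s}1_{A_s}$. By Fubini's theorem,

$$
\mathbb P(\mathcal E)\le e^{5p(\mathcal S_1)}\sup_z\mathbb P_z(\mathcal E_z).
$$

Put $q_j=p_{s_j}$, $q_{r+1}=0$ and $Z_{jl}=[z_j,\dots,z_l]$, and define

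$$
f_j(G)=\sum_{l=j}^r(q_l-q_{l+1})\ln\det(I+Z_{jl}^{\mathsf T}GZ_{jl}),\qquad f_{r+1}=0.
$$

The identity $\det(I+Z^{\mathsf T}Q^{-1}Z)=\det(Q+ZZ^{\mathsf T})/\det Q$ gives

$$
f_j(Q^{-1})=q_j\ln(1+z_j^{\mathsf T}Q^{-1}z_j)+f_{j+1}\big((Q+z_jz_j^{\mathsf T})^{-1}\big).\tag{13}
$$

Let $j(t)=1+|\mathcal S_1\cap[1,t]|$, and let $1_t$ indicate that the requirements of $\mathcal E_z$ hold through step $t$. Under $\mathbb P_z$, the process

$$
\Phi_t=1_t\,K^{p(\mathcal S_1\cap[1,t])}\,e^{4p(\mathcal S_2\cap[1,t])}\,e^{f_{j(t)}(G_t)}
$$

is a supermartingale:

- For $t\notin\mathcal S$, use (12). The coefficients of $f_{j(t)}$ sum to $q_{j(t)}\le p_t$, by the ordering of the stars.
- For $t\in\mathcal S_1$, use (13) and $z_j\in A_t$.
- For $t\in\mathcal S_2$, a rejection has probability at most $e^{-4p_t}$ and decreases $G$.

Hadamard's inequality gives $\det(I+Z_{1l}^{\mathsf T}Z_{1l})\le2^l$, so $\Phi_0\le2^{p(\mathcal S_1)}$. Therefore

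$$
\mathbb P(\mathcal E)\le(2e^5/K)^{p(\mathcal S_1)}e^{-4p(\mathcal S_2)}=e^{-4p(\mathcal S)}.
$$

Summing over the $2^{|\mathcal S|}$ partitions proves (b). If $|\mathcal S|=1$, the form of the update at $s_1$ is irrelevant because $f_2=0$. The same argument therefore proves (a). ∎

### A.3 Proof of Theorem 3

In this subsection and the next, $v_{ij}$, $V$, $\Psi$ and $\Theta$ refer to the sign-sum matrix $Y$. Since $N$ is nonincreasing, we may multiply $\lambda$ by a constant and assume that it exceeds a large universal constant. Write $N=N(\lambda)$.

We index coordinates by lines. A bold letter denotes the dilation $\mathbf M=\left(\begin{smallmatrix}0&M\\M^{\mathsf T}&0\end{smallmatrix}\right)$, whose largest eigenvalue is $\|M\|$. The projection onto a set $U$ of lines is $P_U$.

Call an entry *heavy* if $v_{ij}\ge2\lambda$, and *light* otherwise. As $d_{a+b}(M+M')\le d_a(M)+d_b(M')$, we may treat the two parts separately. By (8), passing to either part at most doubles $N$. The *cost* of deleting entries is the sum of their absolute values.

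#### Heavy entries

For each row containing a heavy entry, put $r_i=\lambda^2/\max_jv_{ij}\ge1$. By (5), this row has length at least $\lambda$ with probability at least $ce^{-C_0r_i}$, for a universal $C_0$. Hence

$$
\sum_ie^{-C_0r_i}\le CN.\tag{14}
$$

Put $C_1=3C_0+3$. By (4), $\mathbb P(|Y_{ij}|\ge t)\le2e^{-t\lambda/(3v_{ij})}$ for $t\ge\lambda$. Thus

$$
\mathbb E|Y_{ij}|1\{|Y_{ij}|>C_1\lambda\}\le C\lambda e^{-(C_0+1)\lambda^2/v_{ij}}\le C\lambda\,\frac{v_{ij}}{\lambda^2}\,e^{-C_0r_i}.
$$

So deleting the entries of magnitude above $C_1\lambda$ has expected cost at most $C\lambda N$. By (4), the truncated entries are subgaussian with variance proxy $Cv_{ij}$.

For $k\ge0$, let star $(i,k)$ consist of the truncated entries of row $i$ with $4^{-k-1}<v_{ij}r_i/\lambda^2\le4^{-k}$. Empty stars are omitted. Give this star $D=\operatorname{diag}(Cv_{ij})$ on its leaves, and $p=C_12^kr_i$. Then $p\|D\|\le C2^{-k}\lambda^2$, so (2) holds with $C\lambda$ in place of $\lambda$. By Lemma 4(a), deleting the bad stars leaves a matrix of norm at most $C\lambda$.

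Star $(i,k)$ has at most $4^{k+1}r_i$ leaves and total variance at most $\lambda^2$. By Cauchy–Schwarz, its expected cost is at most

$$
2^{k+1}\sqrt{r_i}\,\lambda\,e^{-C_12^kr_i/2}.
$$

The sum over $k$ is at most $C\lambda e^{-C_0r_i}$, and (14) completes this case.

#### Light entries

**Step 1: long lines.** Call a line $a$ *long* if $|Y_a|>4\lambda$. We have $\mathbb E|Y_a|^2\le\lambda^2$ and $\operatorname{Var}|Y_a|^2\le\sum_{ij\in a}(3v_{ij}^2+v_{ij})\le7\lambda^3$. For $t\ge4\lambda$, inequality (6) and Chebyshev's inequality give

$$
\mathbb P(|Y_a|\ge t)\le4\,\mathbb P(|Y_a|\ge\lambda)\,\mathbb P(|Y_a|\ge t/2)\le C\lambda^3t^{-4}\,\mathbb P(|Y_a|\ge\lambda).
$$

The entries are integers, so $\|Y_a\|_1\le|Y_a|^2$. Integrating, the expected cost of deleting all long lines is at most $C\lambda\sum_a\mathbb P(|Y_a|\ge\lambda)\le C\lambda N$. Call the resulting matrix $\hat Y$. Deleting any further line of $\hat Y$ costs at most $16\lambda^2$.

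**Step 2: stars.** Put $\bar Y_{ij}=Y_{ij}1\{|Y_{ij}|\le4\lambda\}$ and $\Gamma_{ij}=\min(|Y_{ij}|,\sqrt\lambda)$. Conditionally on $\Gamma$, the $\bar Y_{ij}$ are independent, symmetric, and subgaussian with proxy $C\Gamma_{ij}^2$. This is clear if $\Gamma_{ij}<\sqrt\lambda$. Otherwise it follows from (6) and (4), which give

$$
\mathbb P\big(|Y_{ij}|\ge\sqrt\lambda+1+t\ \big|\ |Y_{ij}|\ge\sqrt\lambda\big)\le8e^{-t^2/(7\lambda)}\qquad(0<t\le4\lambda).
$$

Let $\mathcal G$ be the bipartite graph on the lines, whose edges are the nonzero entries of $\Gamma$ both of whose lines satisfy $|\Gamma_a|\le4\lambda$. Deleting the long lines from either $\bar Y$ or $\bar Y1_{\mathcal G}$ gives $\hat Y$.

For each label $s=(i,k)$ with $1\le2^k\le\sqrt\lambda$, define

$$
J_s=\{j:ij\in\mathcal G,\ 2^k\le\Gamma_{ij}<2^{k+1}\},\qquad b_s=\sum_j\mathbb P(|Y_{ij}|\ge2^k),\qquad p_s=5(|J_s|+b_s+\lambda).
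$$

The probabilities in $b_s$ are unconditional. If $J_s\ne\emptyset$, form a star with center $i$, vector $(\bar Y_{ij})_{j\in J_s}$ and $D_s=\operatorname{diag}(C\Gamma_{ij}^2)_{j\in J_s}$. For each row,

$$
\sum_k4^k|J_{(i,k)}|\le16\lambda^2,\qquad\sum_k4^kb_{(i,k)}\le\tfrac43\lambda^2,\qquad\sum_k4^k\lambda\le\tfrac43\lambda^2.
$$

Thus (2) holds with $C\lambda$ in place of $\lambda$. Apply Lemma 4(b) conditionally on $\Gamma$, and let $U$ be the set of centers and leaves of the bad stars. Then

$$
\|P_{U^c}\hat{\mathbf Y}P_{U^c}\|\le C\lambda.\tag{15}
$$

**Step 3: clusters.** Link two bad stars if their centers are at distance at most $4$ in $\mathcal G$. The connected components are called *clusters*. Let $U_{\mathcal K}$ be the set of centers and leaves of a cluster $\mathcal K$. Say that $\mathcal K$ *fails* if $\|\hat{\mathbf Y}P_{U_{\mathcal K}}\|>80\lambda$. Delete the lines in $U_{\mathcal K}$ for every failed cluster.

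The sets $U_{\mathcal K}$ are at mutual distance at least $3$, so they are disjoint and have disjoint neighborhoods. Hence $\|\hat{\mathbf Y}P_{U'}\|\le80\lambda$, where $U'$ is the union of these sets over the clusters that do not fail. By (15), the remaining matrix has norm at most $C\lambda+160\lambda$. It now suffices to prove

$$
16\lambda^2\,\mathbb E\sum_{\mathcal K\text{ fails}}|U_{\mathcal K}|\le C(1+N).\tag{16}
$$

**Step 4: levels.** For an integer $1\le p<n+m$, consider the nonnegative unit vectors $w$, supported on at most $p$ rows or on at most $p$ columns, for which

$$
\mathbb P(|\mathbf Yw|\ge\lambda)\ge e^{-p}/8.
$$

Choose a maximal family of them with disjoint supports, and let $I_p$ be the union of these supports. The family has at most $16e^pN$ members. Let $I_{n+m}$ consist of all lines.

The *level* of a line is the least $p$ for which it lies in $I_p$. Levels are deterministic, and at most $16pe^p(1+N)$ lines have level $p$.

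**Step 5: certificates.** A *certificate* $\chi$ rooted at a line $o$ consists of:

- a set $\mathcal S$ of $r\ge1$ labels;
- a tree $\tau$ in the complete bipartite graph, with at most $4r$ edges, containing $o$ and the rows of these labels;
- pairwise disjoint sets $J'_s$, for $s\in\mathcal S$, of columns outside $\tau$.

Attaching each $J'_{(i,k)}$ to row $i$ extends $\tau$ to a tree $\mathcal T_\chi$. Its vertex set $U_\chi$ has size at most

$$
\omega(\chi):=\sum_{s\in\mathcal S}(|J'_s|+b_s+\lambda).
$$

Say that $\chi$ *occurs* if $Y\ne0$ on every edge of $\tau$, and $|Y_{ij}|\ge2^k$ whenever $j\in J'_{(i,k)}$. Let $\rho(\chi)$ be the probability of this event. We claim that

$$
\sum_{\chi\text{ rooted at }o}\rho(\chi)e^{-\omega(\chi)}\le1.\tag{17}
$$

Summing $\prod_{j\in J'_s}\mathbb P(|Y_{ij}|\ge2^k)$ over all sets $J'_s$ gives at most $e^{b_s}$. Every $t$-edge tree containing $o$ is the image of one of at most $4^t$ rooted plane trees. Summing from the leaves inward, the total of $\prod_{ij\in\tau}v_{ij}$ over these trees is at most $(4\lambda^2)^t$. Given $\tau$ and $r$, at most $(4r+1)\lambda$ labels are available, so there are at most $(5e\lambda)^r$ choices of $\mathcal S$. By (3), the left side of (17) is at most

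$$
\sum_{r\ge1}(4r+1)(4\lambda^2)^{4r}(5e\lambda)^re^{-\lambda r},
$$

which is at most $1$ for large $\lambda$.

We assign a certificate to each cluster $\mathcal K$, breaking ties by a fixed rule. Take $\mathcal S=\mathcal K$, and join its centers by a tree $\tau\subseteq\mathcal G$ with at most $4(r-1)$ edges. Among the lines of $\tau$ and $U_{\mathcal K}$, let $o$ have the least level. If $o\notin\tau$, it is a leaf of one of the stars, and we add the corresponding edge to $\tau$. Distribute the lines of $U_{\mathcal K}$ outside $\tau$ among sets $J'_s\subseteq J_s$. This certificate occurs, $U_{\mathcal K}\subseteq U_\chi$, and $o$ has the least level in $U_\chi$.

**Step 6: the probability of failure.** Fix $\chi$, and let $p$ be the level of its root. Let $\mathcal F_\chi$ be the event that $\chi$ is assigned to a failed cluster. We claim that

$$
\mathbb P(\mathcal F_\chi)\le C\rho(\chi)\,e^{-5\max(\omega(\chi),p)}.\tag{18}
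$$

Suppose first that $\omega(\chi)\ge p$. The occurrence of $\chi$, the existence of its stars, and the inclusions $J'_s\subseteq J_s$ are determined by $\Gamma$. When they hold, $\sum_{s\in\mathcal S}p_s\ge5\omega(\chi)$. So Lemma 4(b) gives (18).

Now suppose that $\omega(\chi)<p$. Then $|U_\chi|\le p-1$. We may assume that $U_\chi$ avoids $I_{p-1}$, since otherwise $\mathcal F_\chi$ is empty.

Root $\mathcal T_\chi$, and split its edges according to whether the parent is a row or a column. Each part is a vertex-disjoint union of pieces of single lines, and every line of $\hat Y$ has length at most $4\lambda$. Hence $\|\hat Y1_{\mathcal T_\chi}\|\le8\lambda$.

Let $Y''$ be $\bar Y$ with the entries of $\mathcal T_\chi$ zeroed. It is independent of the occurrence of $\chi$. Deleting lines cannot increase a spectral norm, so on $\mathcal F_\chi$ we have $\|\mathbf Y''P_{U_\chi}\|>72\lambda$.

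Take $1/2$-nets of the unit spheres on the rows of $U_\chi$ and on the columns of $U_\chi$. Together they have at most $2\cdot5^{p-1}$ points, and on $\mathcal F_\chi$ one of them satisfies $|\mathbf Y''w|\ge36\lambda$.

Fix such a net point $w$. Changing the signs of its coordinates does not change the law of $\mathbf Yw$. By (8) and the maximality in Step 4,

$$
4\,\mathbb P(|\mathbf Y''w|\ge\lambda)\le e^{-(p-1)}.
$$

The vector $\mathbf Y''w$ is a sum of independent symmetric vectors of length at most $4\lambda$. Seven applications of (6) give $4\,\mathbb P(|\mathbf Y''w|\ge36\lambda)\le e^{-8(p-1)}$. A union bound over the nets, together with independence, proves (18).

Finally, $\omega=\omega(\chi)\ge\lambda$, so $16\lambda^2|U_\chi|\le16\omega^3\le Ce^{\omega}$. By (18),

$$
16\lambda^2|U_\chi|\,\mathbb P(\mathcal F_\chi)\le C\rho(\chi)e^{-\omega(\chi)}e^{-3p}.
$$

Sum over the certificates using (17), and then over the roots using Step 4. The result is at most $C(1+N)\sum_ppe^{-2p}$. This proves (16) and the theorem. ∎

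### A.4 The expected supremum

Let $Z(M)=\sup_{\pi\in\Pi_\gamma}|\langle\pi,M\rangle|$.

**Proposition 5.** *For every sign-sum matrix $Y$ and every $\gamma\ge1$, we have $\mathbb EZ(Y)\asymp\Psi+\Theta$.*

*Proof.* We may assume $V>0$.

**Upper bound.** For a fixed pooling, the number of pooled lines of length at least $t$ is a sum of independent indicators. If its mean is $u$, then by Paley–Zygmund it is at least $\max(1,u/2)$ with probability at least $u/(4+4u)$. Hence, for a universal $c_0$,

$$
\Theta\ge c_0\,t\min(\gamma,N(t))\qquad(t>0).\tag{19}
$$

Let $F$ attain $\Psi$. Deleting $F$ has expected cost at most $\Psi$ by (3), and it does not increase $\Theta$ by Jensen's inequality. Let $Y^\circ$ be the remaining matrix, let $N$ now refer to $Y^\circ$, and put $\lambda=\sigma(F)+2\Theta/(c_0\gamma)$.

If $\lambda\ge1$, then (19) gives $N(\lambda)\le\gamma$. By Theorem 3,

$$
\mathbb EZ(Y^\circ)\le C\lambda\gamma+\mathbb E\,d_{C\lambda}(Y^\circ)\le C\lambda\gamma\le C(\Psi+\Theta).
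$$

If $\lambda<1$, then $\Theta/c_0<\gamma$, so (19) gives $N(1)\le\Theta/c_0$. Every row of $Y^\circ$ has total variance at most $1$. Applying (3) to the entries and to the row sums gives

$$
\mathbb EZ(Y^\circ)\le\mathbb E\|Y^\circ\|_1\le4\sum_i\mathbb P(Y^\circ_i\ne0)\le4N(1)\le C\Theta.
$$

**Lower bound by $\Theta$.** Take at most $\gamma$ nonzero pooled columns, and put $u_k=Yw_k/|Yw_k|$. Let $u_k^\pm$ be the positive and negative parts of $u_k$. Both matrices $\sum_ku_k^\pm w_k^{\mathsf T}$ belong to $\Pi_\gamma$, so $\sum_k|Yw_k|\le2Z(Y)$. Rows are handled in the same way. Hence $\Theta\le2\mathbb EZ(Y)$.

**Lower bound by $\Psi$.** Write $Z=Z(Y)$. By (3), $\mathbb EZ\ge\mathbb P(Y\ne0)\ge V/(3V+1)$. Since $\Psi\le V$, this settles the case $V\le1$.

If $V>1$, then $\mathbb EZ\ge1/4$. Iterating (6), starting from $4\mathbb P(Z\ge8\mathbb EZ)\le1/2$, gives $\|Z\|_{L_2}\le C\mathbb EZ$.

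Put $\lambda=8\|Z\|_{L_2}/\gamma$. In each line $a$, sort the entries by increasing variance, and keep the longest initial segment of total variance at most $\lambda^2$. Let $F_a$ be the set of remaining entries. Put $\theta_{ij}=\sqrt{\max(v_{ij},1)}$, so that $\mu(v_{ij})=v_{ij}/\theta_{ij}$.

For each row $i$ with $F_i\ne\emptyset$, let $\theta_i$ be the least $\theta_{ij}$ over $F_i$, and define

$$
a_{ij}=\min(1,\theta_{ij}/\theta_i),\qquad A_{ij}=a_{ij}\operatorname{sgn}Y_{ij},\qquad G_i=\sum_ja_{ij}\mu(v_{ij}),
$$

where $\operatorname{sgn}0=0$. For all other rows put $A_i=0$ and $G_i=0$.

The entries of $F_i$ have $a_{ij}=1$, so $G_i\ge\sum_{ij\in F_i}\mu(v_{ij})$. The kept entries, together with the first discarded one, give $G_i\ge\lambda^2/\theta_i$. By (3),

$$
\mathbb E|A_i|^2\le\sum_ja_{ij}^2v_{ij}/\theta_{ij}^2\le G_i/\theta_i\le G_i^2/\lambda^2.
$$

Let $G=\sum G_i$ and $M=\sum|A_i|$, so that $\|M\|_{L_2}\le G/\lambda$. The positive and negative parts of $A$ have entries in $[0,1]$ and trace norm at most $M$. Therefore

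$$
G/2\le\mathbb E\langle A,Y\rangle\le2\,\mathbb E\big[Z(1+M/\gamma)\big]\le2\|Z\|_{L_2}+G/4.
$$

Thus $G\le8\|Z\|_{L_2}$, and the same argument applies to the columns. The set $F=\bigcup_aF_a$ has $\sigma(F)\le\lambda$, so $\Psi\le24\|Z\|_{L_2}\le C\mathbb EZ$. ∎

### A.5 Proof of Theorem 1

Let $Y=X-X'$. Passing from $X$ to $Y$ changes each of $\Psi$, $\Theta$, $\mathbb EZ$ and $\|\Sigma\|_{L_q}$ by a factor between $1$ and $2$.

Put $\phi(x)=\ell(x,1)-\ell(x,0)$. This function is $2L$-Lipschitz, and $|\phi(0)|\le L$. Since the data are binary,

$$
nmT\,\Delta_\ell=\sup_{\pi\in\Pi_\gamma}\Big|\sum_{i,j}\phi(\pi_{ij})X_{ij}\Big|.
$$

For the squared loss, $\phi(x)=1-2x$. Taking $\pi=0$ gives $nmT\Delta_\ell\ge|\Sigma(X)|$, and the triangle inequality then gives $nmT\Delta_\ell\ge Z(X)$. The lower bound follows from Proposition 5.

For the upper bound, Jensen's inequality lets us replace $X$ by $Y$. We then condition on the absolute values of the entries and use the contraction principle (Ledoux and Talagrand 1991, Theorem 4.12). It states that applying $1$-Lipschitz maps vanishing at $0$ to the coordinates at most doubles the $L_q$ norm of the supremum of the absolute value of a Rademacher process. Thus

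$$
nmT\,\|\Delta_\ell\|_{L_q}\le L\|\Sigma(Y)\|_{L_q}+4L\|Z(Y)\|_{L_q}.
$$

By Proposition 5, it remains to show that

$$
\|Z(Y)\|_{L_q}\le C\big(\mathbb EZ(Y)+\|\Sigma(Y)\|_{L_q}\big).\tag{20}
$$

Let $V'=\operatorname{Var}\Sigma(Y)$. If $q\le V'$, then (7) gives $\|Z(Y)\|_{L_q}\le C(\mathbb EZ(Y)+\sqrt{qV'})$. Inequality (5) with $t=\sqrt{qV'}/2$ gives $\|\Sigma(Y)\|_{L_q}\ge c\sqrt{qV'}$, and (20) follows.

If $q>V'$, let $N_+$ and $N_-$ count the elementary summands of $Y$ equal to $1$ and to $-1$. Then $Z(Y)\le N_++N_-$, so $\|Z(Y)\|_{L_q}\le2\|N_+\|_{L_q}$. Since $1-u/2\ge e^{-u}$ on $[0,1]$, we have $\mathbb P(N_-=0)\ge e^{-V'}\ge e^{-q}$. Conditionally on $N_-=0$, the sum $\Sigma(Y)$ stochastically dominates the unconditional law of $N_+$. Hence $\|\Sigma(Y)\|_{L_q}\ge e^{-1}\|N_+\|_{L_q}$, which proves (20). ∎

### A.6 Proof of Proposition 2

We return to the notation of Section 3. Let $F$ attain $\Psi$, and put $\sigma=\sigma(F)$ and $X^\circ=X1_{F^c}$. Since $\mathbb E|X_{ij}|\le2\mu(v_{ij})$,

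$$
\Theta\le2\sum_{ij\in F}\mu(v_{ij})+\Theta(X^\circ).
$$

The vectors of a pooling are orthonormal, so Cauchy–Schwarz gives $\Theta(X^\circ)\le(\gamma\,\mathbb E\|X^\circ\|_{\rm Frob}^2)^{1/2}\le\sigma\sqrt{\gamma n}$. This proves part 1.

For part 2, fix a pooling. Give each of its vectors $w$ the least rank $k$, in the ordering $v_{(1)}\ge v_{(2)}\ge\cdots$, of a line in its support. These ranks are distinct. Since $\mathbb E|X^\circ w|\le\sigma$, the vectors with $k<\gamma$ contribute at most $\gamma\sigma$.

For $k\ge\gamma$, apply (7) with $\sigma_*^2=v_{(k)}$, $b=1$ and $q=2\ln(ek/\gamma)$. It shows that the $L_q$ norm of $|X^\circ w|$ is at most $\lambda/e$, where $\lambda=C(\sigma+g+h)$. Hence

$$
\mathbb E(|X^\circ w|-\lambda)_+\le\lambda e^{-q}=\lambda(ek/\gamma)^{-2}.
$$

These terms sum to at most $\lambda\gamma$. So $\Theta(X^\circ)\le\gamma\sigma+2\lambda\gamma$, and $\Theta\le C(\Psi+\gamma g+\gamma h)$.

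For the reverse inequality we may assume $g\ge h$. Let $k$ attain the maximum defining $g$. Then $v_{(k)}\ge g^2/h\ge g\ge1$. Of the first $k$ lines, at least half are rows or at least half are columns. By (5), for a small enough constant $c_1$, each of these lines has length at least $c_1g$ in $X-X'$ with probability at least $c\gamma/k$. Thus $N(c_1g)\ge c\gamma$ for $X-X'$, and (19) gives $\Theta\ge c\gamma g$. ∎
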